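# Linear Convergence to Subgame-Perfect Correlated Equilibria in Irreducible Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents who share a plan need a reason to follow it at every step, including the steps after someone has broken it. A subgame-perfect correlated equilibrium supplies such a reason, but existing approximation schemes for discounted general sum stochastic games take time exponential in the number $b$ of bits of accuracy. We give a dynamic programming algorithm which finds one such equilibrium, accurate to $2^{-b}$ after every history, in any irreducible game. Its number of backups is linear in $b$, as in value iteration for MDPs. Its running time is polynomial in the size of the game, in $b$, and in a worst-case discounted hitting time $D$. If every transition probability is at least $\eta$, then $D\le 1/\eta$. The number of players and the discount factor are unrestricted.

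In irreducible turn-based games, the algorithm finds an *exact* subgame-perfect equilibrium with public randomization, in time polynomial in the size of the game and $D$. Approximating a stationary equilibrium of such a game is PPAD-hard, even when $D$ is linear in the number of states.

**Keywords:** Multi-agent planning, subgame-perfect correlated equilibrium, stochastic games, linear convergence.

## 1 INTRODUCTION

We study planning for self-interested agents in a discounted general sum stochastic game. At each step a moderator privately recommends an action to each agent. The plan is a *subgame-perfect correlated equilibrium* if obeying is a best response after every history, so that the agents are willing to carry out even its punishments.

Murray and Gordon [1] proposed computing these equilibria by value iteration on convex sets of value vectors, a method related to the recursion of [2]. They proved that exact backups converge, but could not establish the linear rate that holds for Markov decision processes (MDPs). Behind this lies a basic question: can a plan with credible threats be computed to $b$ bits of accuracy at a cost polynomial in $b$?

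The closest later work is that of Gan and Majumdar [3], who analyze an approximate set-valued iteration. It finds near-optimal equilibria, but its time bound is exponential in $b$ even for two players. Polynomial dependence on $b$ is achieved in [4] for optimal equilibria of two-player, turn-based, finite-horizon games.

The obvious shortcuts fail. Truncated backward induction gives good incentives at the start of play, but not near the truncation. Ordinary value iteration can cycle [5]. Stationary equilibria are PPAD-hard at constant accuracy [6, 7]. For a general Lipschitz map, it is also PPAD-hard to find a small set contained in the convex hull of its image [8]. Constructions based on folk theorems [9, 10] need patient players.

We answer the question for *irreducible* games, in which no policy can avoid any state forever. The idea is to treat a failure to converge as a resource. If repeated backups keep producing different values for a player, the moderator has something to reward and punish her with. We find a family of policies in which each player's incentive to deviate is a small fraction of the spread of *her own* values, plus an exponentially small term. We then convert that spread into a fine for deviating, without disturbing any other incentive. Either the fine exceeds the incentive, or the incentive was already exponentially small.

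Several ingredients are classical. Playing a one-shot equilibrium with threat values as continuations appears in [11], and answering a deviation with the worst available equilibrium is due to [12]. Using the choice among later equilibria as an incentive goes back to [13]. Our way of cutting play into episodes is a controlled version of regeneration for Markov chains [14].

Our goal is one equilibrium, not the whole set of equilibrium values, and we make no claim about the rate of the set-valued iteration itself. As in [1], we assume that a moderator is available.

## 2 STOCHASTIC GAMES

A game has a finite state set $S$, a start state, players $1,\dots,P$, and a discount factor $\gamma\in(0,1)$. At state $s$ each player chooses from a finite set of actions, which may depend on $s$. The joint action $a$ gives player $p$ the reward $R_p(s,a)\in[0,1]$ and leads to state $s'$ with probability $T(s'\mid s,a)$. Player $p$ maximizes the expectation of $\sum_{t\ge1}\gamma^{t-1}R_p(s_t,a_t)$. The input lists $\gamma$, $R$ and $T$ as rational numbers. A game is *turn-based* if at each state at most one player has a choice.

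Write $\tau_i\ge1$ for the number of steps until play first arrives at state $i$. If play starts at $i$, this is the return time. The *discounted hitting time* of the game is

$$D=\sup\ \frac{E\left[\sum_{t=1}^{\tau_i}\gamma^{t-1}\right]}{E\left[\gamma^{\tau_i-1}\right]} \tag{1}$$

The supremum is over start states, targets $i$ and joint policies, with $\gamma^\infty=0$. The game is *irreducible* if every stationary joint policy induces an irreducible Markov chain. This is equivalent to $D<\infty$, since the numerator is bounded and the denominator is minimized by a stationary policy.

In general $D$ can be exponential in the input size. Here are two cases where it is small.

- If $T(s'\mid s,a)\ge\eta$ everywhere, then $\Pr(\tau_i=t)\ge\eta\Pr(\tau_i\ge t)$, so $D\le1/\eta$ for every $\gamma$. In particular, mixing the transitions of any game with the uniform distribution, with weight $\lambda$, gives $D\le|S|/\lambda$.
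- If $E[\tau_i]\le L$ for all start states, targets and policies, Jensen's inequality gives $D\le L/\gamma^{L-1}$. This is at most $eL$ when $\gamma\ge1-1/L$.

## 3 CORRELATED EQUILIBRIUM

Our moderator has a finite memory, whose contents it announces at every step. Given the memory and the state, it draws a joint action and tells each player only her own component. After the players act, everyone observes the recommended joint action, the actual joint action and the next state. The moderator then updates its memory, possibly at random. Concealing the memory would give a history-dependent policy of the kind used in [1], and would only take information away from a deviator.

Such a policy is a *$\xi$-subgame-perfect correlated equilibrium* if the following holds for every memory value, state and player. Conditional on any recommendation she can receive, no strategy from that point on gains her more than $\xi$ over obedience. Values are discounted to the current step, so the requirement does not weaken over time. The equilibrium is *exact* if $\xi=0$.

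**Theorem 1** *Given an irreducible game and an integer $b\ge1$, the algorithm of Secs. 4–7 deterministically computes a $2^{-b}$-subgame-perfect correlated equilibrium. It performs*

$$O\!\left(P^4|S|^6D^8\left(b+\log\frac{|S|D}{1-\gamma}\right)\right)$$

*backups, each of which finds a correlated equilibrium in each of $|S|(|S|+1)$ one-shot games. Its running time and the size of its output are polynomial in the input size, $D$ and $b$.*

**Theorem 2** *Given an irreducible turn-based game, the algorithm with a suitable $b$ computes an exact subgame-perfect equilibrium with public randomization, in time polynomial in the input size and $D$. Every action is determined by the state and the public memory, so no private recommendations are needed.*

Both theorems are proved in Appendix A.

## 4 EPISODES

We want to divide play into episodes, and to fine a deviator by starting the next episode with a policy she dislikes. The difficulty is that the players influence when and where an episode ends. Any change to later episodes would then alter their incentives in the current one. We remove this influence with a randomized stopping rule.

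### 4.1 Tickets

For $\theta>0$, define

$$c_i(s)=\min\ E\left[\gamma^{\tau_i-1}-\theta\sum_{t=1}^{\tau_i}\gamma^{t-1}\right] \tag{2}$$

where the minimum is over joint policies starting at $s$. This is the value of an MDP, so linear programming computes it. All $c_i(s)$ are nonnegative exactly when $\theta\le1/D$. Start at $\theta=1$, halve $\theta$ until this holds, and put

$$H=1/\theta^2\le4D^2$$

Define

$$N_i(s,a)=T(i\mid s,a)+\gamma\sum_{s'\ne i}T(s'\mid s,a)\,c_i(s')$$

The Bellman equation for Eq. 2 is $c_i(s)=\min_aN_i(s,a)-\theta$. Since also $c_i\le1$,

$$c_i(s)+\theta\le N_i(s,a)\le1 \tag{3}$$

The moderator holds at most one *ticket*, which specifies a destination state. After the players actually play $a$ at $s$, it runs a lottery, independently of the transition, with these mutually exclusive outcomes:

- If it holds a ticket for $j$, it keeps that ticket with probability $c_j(s)/N_j(s,a)$.
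- For each $i\in S$, with probability $1/(H|S|N_i(s,a))$, it discards any old ticket and issues a new one for $i$.
- With the remaining probability it is left with no ticket.

By Eq. 3, the first probability is at most $1-\theta$ and those of the second kind sum to at most $\theta$. So the lottery is well defined. If the next state is the destination of the ticket now in hand, that ticket is *redeemed* and the episode ends.

The lottery offsets whatever the players do to hasten or delay redemption. In discounted terms, a held ticket for $j$ is redeemed with probability exactly $c_j(s)$, and each step creates new redemption probability $1/(H|S|)$ at every state (Lemma 1).

### 4.2 The episode game

A single episode is itself a stochastic game, with state set

$$X=S\times(S\cup\{\emptyset\}),\qquad n=|X|$$

The state $x=(s,j)$ records the world state and the destination of the ticket, if any. Write $c(x)=c_j(s)$, with $c(x)=0$ when $j=\emptyset$. Actions and rewards are those of $s$, and rewards cease when the episode ends. Write $\tilde T(x'\mid x,a)$ for the probability of moving to $x'$ without ending the episode. These probabilities sum to at most 1.

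## 5 VALUE BACKUPS

A *table* $w$ assigns a number $w_p(x)$ to each player and each state of the episode game. Comparisons and minima of tables are componentwise. A table defines a one-shot game at each $x=(s,j)$:

$$Q^w_p(x,a)=R_p(s,a)+\gamma\sum_{x'}\tilde T(x'\mid x,a)\,w_p(x') \tag{4}$$

The operation $\mathrm{Backup}(w)$ finds a correlated equilibrium $\omega(\cdot\mid x)$ of each of these games. That is,

$$\sum_{a:\,a_p=\alpha}\omega(a\mid x)\left[Q^w_p(x,a)-Q^w_p(x,a_{p:\alpha'})\right]\ge0\qquad\forall p,\alpha,\alpha' \tag{5}$$

where $a_{p:\alpha'}$ is $a$ with player $p$'s action replaced by $\alpha'$. It returns $\omega$ and the table $y(x)=\sum_a\omega(a\mid x)Q^w(x,a)$. We use any basic solution of this linear program. In a turn-based game we use a single best action of the player who moves.

Think of $w$ as a table of threats. By Eq. 5, $\omega$ is enforceable if obedience leads to continuation values of at least $w$, and a deviator $p$ can be held to at most $w_p$. A backup is then useful however it turns out.

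If $y\ge w$, playing $\omega$ throughout the episode gives everyone at least $w$. This policy supplies its own rewards for obedience and lacks only the threats. We call it an *anchor*. If instead $y_p(x)<w_p(x)$ somewhere, we have found a harsher threat against $p$, and we can lower the table and try again.

## 6 ALGORITHM

The algorithm runs in rounds. Each round starts from the value of the previous anchor and lowers the table until it finds a new, approximate anchor. Its parameters are

$$\epsilon=(1-\gamma)2^{-b},\qquad\kappa=\frac1{8H^2Pn},\qquad\delta=\kappa\epsilon,$$

$$\Lambda=\left\lceil\log_2\frac{nH+1}{\epsilon}\right\rceil,\qquad K=\frac{2P\Lambda}{\kappa}+4$$

In Fig. 1, $\lfloor\cdot\rfloor$ rounds each entry down to a multiple of $\delta$.

> *Initialization*
>
> $v^0\leftarrow0$; $\quad\sigma_p\leftarrow H$ for all $p$
>
> **for** $k=1,\dots,K$
>
> 1. $\sigma_p\leftarrow\max(\sigma_p/2,\ \epsilon)$ for all $p$; $\quad w^{k,0}\leftarrow\lfloor v^{k-1}\rfloor$
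> 2. **for** $\ell=0,1,\dots$
>    - $(\omega^{k,\ell},y^{k,\ell})\leftarrow\mathrm{Backup}(w^{k,\ell})$
>    - **if** $y^{k,\ell}_p(x)\ge w^{k,\ell}_p(x)-\kappa\sigma_p$ for all $p,x$, go to step 3
>    - $w^{k,\ell+1}\leftarrow\min(w^{k,\ell},\lfloor y^{k,\ell}\rfloor)$
>    - $\sigma_p\leftarrow\max\left(\sigma_p,\ \max_x[v^{k-1}_p(x)-w^{k,\ell+1}_p(x)]\right)$ for all $p$
> 3. $L_k\leftarrow\ell$; $\quad u^k\leftarrow w^{k,\ell}$; $\quad\omega^k\leftarrow\omega^{k,\ell}$; $\quad\sigma^k\leftarrow\sigma$
> 4. $v^k\leftarrow$ the value of the stationary policy $\omega^k$ in the episode game

Figure 1: Finding anchors and threats. The scale $\sigma_p$ tracks how far player $p$'s values have recently fallen, and the stopping test is relative to that scale.

### 6.1 Modes

The backups define policies for the episode game, which we call *modes*. At each state, a mode specifies a distribution of recommendations and the mode to use next if everyone obeys.

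The anchor mode $\langle k\rangle$ recommends from $\omega^k$ and is its own successor.

For $k\ge2$ and $0\le\ell\le L_k$, the punishment mode $\langle k,\ell,p\rangle$ aims to hold player $p$ to $w_p^{k,\ell}$. At state $x$, let $m$ be the least index with $w^{k,m}_p(x)=w^{k,\ell}_p(x)$.

- If $m=0$, the mode acts as $\langle k-1\rangle$, and that anchor is its successor.
- If $m\ge1$, it recommends from $\omega^{k,m-1}(\cdot\mid x)$, and its successor is $\langle k,m-1,p\rangle$.

Write $W^\mu$ for the value table of obedient play from mode $\mu$ in the episode game. All these tables can be found by solving one linear system.

### 6.2 Discarding early rounds

The threats that support anchor $k$ are built on anchor $k-1$. To close this chain, we discard an initial set of rounds and support the first remaining anchor with threats found *later*. For $1\le k<K$, let

$$M^k=\{\langle r\rangle:k\le r<K\}\ \cup\ \{\langle r,\ell,p\rangle:k<r\le K,\text{ all }\ell,p\}$$

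This set contains the successors of all its members. Let $\overline W^k_p(x)$ and $\underline W^k_p(x)$ be the largest and smallest values of $W^\mu_p(x)$ over $\mu\in M^k$. Define player $p$'s *spread* $\Gamma^k_p$, and a padded version of it, by

$$\Gamma^k_p=\sum_x\left[\overline W^k_p(x)-\underline W^k_p(x)\right],\qquad\rho^k_p=\epsilon+\Gamma^k_p$$

We choose $k\in\{2,\dots,K-2\}$ such that

$$\rho^{k-1}_p\le(1+\kappa)\rho^k_p\quad\text{and}\quad\sigma^k_p\le2\rho^k_p\qquad\forall p \tag{6}$$

Lemma 3 shows that such a $k$ exists.

## 7 POLICY EXECUTION

The moderator remembers a mode in $M^k$ and its ticket, if any. Each ticket now also carries a *name*, which is either a player or blank. Play begins as though a blank ticket had just been redeemed at the start state.

1. Start an episode at the current state $s$.

   (a) Draw $j$ uniformly from $S\cup\{\emptyset\}$. Take a blank ticket for $j$, or no ticket if $j=\emptyset$. Let $x=(s,j)$.

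   (b) Independently draw a player $p$ uniformly. If the redeemed ticket named $p$, enter a mode attaining $\underline W^k_p(x)$. Otherwise enter a mode attaining $\overline W^k_p(x)$.
2. Recommend a joint action according to the current mode. Observe the actual joint action and the next state.
3. Run the ticket lottery. A newly issued ticket names the player who deviated at this step, and is blank if nobody did. A kept ticket keeps its name.
4. If a ticket is redeemed, go to step 1.
5. Otherwise let $x'$ be the new state of the episode game. If player $q$ deviated, enter a mode attaining $\underline W^k_q(x')$. If nobody deviated, enter the successor mode. Go to step 2.

Ties between modes are broken in a fixed way. If several players deviate at once, the lowest-numbered one is blamed.

Within an episode, a single deviation gains player $q$ at most $4\gamma\kappa H(\epsilon+\Gamma^k_q)$. The risk of being named on a ticket costs her exactly $8\gamma\kappa H\,\Gamma^k_q$. So

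$$\text{net gain}\ \le\ 4\gamma\kappa H\left(\epsilon-\Gamma^k_q\right) \tag{7}$$

A player whose spread is at least $\epsilon$ is therefore best responding exactly. Any other player gains less than $\epsilon$ from a single deviation.

## 8 EXAMPLES

**Games with hard stationary equilibria.** There is a constant $\xi>0$ for which it is PPAD-hard to find a stationary $\xi$-equilibrium, valid at every state, in two-player turn-based games with $\gamma=1/2$ [6]. Mix the transitions of such a game with the uniform distribution, with weight $\lambda=\xi/8$. This changes the value of any policy by at most $\lambda\gamma/(1-\gamma)^2=2\lambda$. So finding a stationary $\xi/2$-equilibrium remains PPAD-hard in the mixed games, which have $D=O(|S|)$. Theorem 2 finds exact equilibria of these same games in polynomial time.

**A game with an irrational value.** With simultaneous moves, no finite-memory policy with rational probabilities need be exact. Take two states and $\gamma=1/2$. At the first state, two players each show heads or tails. Player one earns 1 for a match and 0 otherwise. Play moves to the second state, except that after two heads it stays put with probability $1/2$. The second state pays player one nothing and returns to the first. Player two always earns 1 minus player one's reward.

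This constant-sum game is irreducible. Its value $V$ at the first state satisfies

$$V=\frac V4+\frac{1+V/8}{2+V/8},\qquad\text{so}\qquad V=\frac{2\sqrt{145}-22}{3}$$

Every exact equilibrium gives player one $V$, whereas a rational finite-memory policy has rational values.

## 9 CONCLUSION

In irreducible games, a plan with credible threats can be found with a number of backups linear in the number of bits of accuracy. The value tables need not settle down, because the spread that remains can be used to enforce the plan. We have not optimized the exponents in Theorem 1. We leave open whether the dependence on $D$ can be removed, which would extend the result to reducible games.

## References

[1] C. Murray and G. Gordon. Finding correlated equilibria in general sum stochastic games. Technical Report CMU-ML-07-113, Carnegie Mellon University, 2007.

[2] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58:1041–1063, 1990.

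[3] J. Gan and R. Majumdar. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.

[4] H. Zhang, Y. Cheng, and V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. In *EC*, 2023.

[5] M. Zinkevich, A. Greenwald, and M. Littman. Cyclic equilibria in Markov games. In *NIPS*, 2005.

[6] C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *COLT*, 2023.

[7] Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. In *ITCS*, 2023.

[8] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[9] P. K. Dutta. A folk theorem for stochastic games. *Journal of Economic Theory*, 66:1–32, 1995.

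[10] M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39:55–66, 2005.

[11] E. Solan and N. Vieille. Correlated equilibrium in stochastic games. *Games and Economic Behavior*, 38:362–399, 2002.

[12] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 56:383–396, 1988.

[13] J.-P. Benoit and V. Krishna. Finitely repeated games. *Econometrica*, 53:905–922, 1985.

[14] K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS*, 245:493–501, 1978.

## A Proofs

The two theorems follow from five properties.

**Neutrality** The players cannot affect the discounted probability that a ticket is redeemed, or the discounted length of an episode.

**Achievability** The modes deliver the values promised by the tables.

**Stability** Some round can be discarded with little relative change in any player's spread.

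**Individual rationality** Every single deviation satisfies Eq. 7.

**Termination** The total number of backups is linear in $\Lambda$.

### A.1 Neutrality

The *discounted probability* of a redemption is the expectation of $\gamma^{t-1}$, where $t$ is the step at which it happens, counting zero if it never does.

**Lemma 1** *Start the episode game at $x$, and let the players behave in any way.*

*(a) The ticket initially held, if any, is redeemed with discounted probability $c(x)$.*

*(b) For each $i$, the discounted probability that a ticket for $i$ is issued at the first step and eventually redeemed is $1/(H|S|)$.*

*(c) The expected sum of $\gamma^{t-1}$ over the steps of the episode is a number $h(x)\in[1,H]$ that depends only on $x$. For every joint action $a$,*

$$\gamma\sum_{x'}\tilde T(x'\mid x,a)\,h(x')=h(x)-1 \tag{8}$$

PROOF: Follow one ticket, with destination $j$. At the start of step $t$, let $Z_t$ be $\gamma^{t-1}c_j(s_t)$ if it is still held, $\gamma^{t'-1}$ if it was redeemed at step $t'<t$, and zero if it was discarded. If it is held at $s$ and the players play $a$, then the conditional expectation of $Z_{t+1}$ is

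$$\gamma^{t-1}\,\frac{c_j(s)}{N_j(s,a)}\,N_j(s,a)=Z_t$$

So $Z_t$ is a bounded martingale, and letting $t\to\infty$ proves (a).

By (a), a ticket for $i$ that is in hand just after the first lottery is redeemed with discounted probability $N_i(s,a)$. Multiplying by the probability of issue proves (b).

For (c), let $h$ be the expected sum under the given behavior, and let $g\le1$ be the discounted probability that some ticket is redeemed. At most one ticket is redeemed in an episode. Applying (a) once and (b) at every step gives $g=c(x)+h/H$, so $h\le H$. Summing a geometric series gives $(1-\gamma)h=1-\gamma g$. Together,

$$h=\frac{1-\gamma c(x)}{1-\gamma+\gamma/H}$$

which does not depend on the behavior. Conditioning on the first step gives Eq. 8 and $h\ge1$. □

It follows that every entry of $v^k$, $w^{k,\ell}$ and $W^\mu$ lies in $[0,H]$, and that $\epsilon\le\sigma_p\le H$ throughout. Each round terminates, since every backup but its last lowers an entry by more than $\kappa\epsilon$.

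### A.2 Achievability

**Lemma 2** *For every punishment mode $\mu=\langle k,\ell,p\rangle$,*

$$W^\mu\ge w^{k,\ell}\qquad\text{and}\qquad W^\mu_p\le w^{k,\ell}_p+\delta h \tag{9}$$

*For every round $k$ and player $q$,*

$$v^k_q\ge u^k_q-\kappa\sigma^k_q\,h \tag{10}$$

PROOF: We prove Eq. 9 by induction on $\ell$. Fix $x$, and let $m\le\ell$ be the index defined in Sec. 6.1.

If $m=0$, then $W^\mu(x)=v^{k-1}(x)\ge w^{k,0}(x)\ge w^{k,\ell}(x)$. Also $v^{k-1}_p(x)\le w^{k,0}_p(x)+\delta=w^{k,\ell}_p(x)+\delta$, and $h(x)\ge1$. This case includes $\ell=0$.

If $m\ge1$, apply the inductive hypothesis to the successor $\langle k,m-1,p\rangle$. Its lower bound gives

$$W^\mu(x)\ge y^{k,m-1}(x)\ge w^{k,m}(x)\ge w^{k,\ell}(x)$$

Its upper bound and Eq. 8 give

$$W^\mu_p(x)\le y^{k,m-1}_p(x)+\delta(h(x)-1)\le\lfloor y^{k,m-1}_p(x)\rfloor+\delta h(x)$$

By the minimality of $m$, the entry for $(p,x)$ strictly fell at index $m$. So $\lfloor y^{k,m-1}_p(x)\rfloor=w^{k,m}_p(x)=w^{k,\ell}_p(x)$, which completes the induction.

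For Eq. 10, let $F$ be the one-step evaluation operator of $\omega^k$ for player $q$. The stopping test says that $F(u^k_q)\ge u^k_q-\kappa\sigma^k_q$. By Eq. 8,

$$F(u^k_q-\kappa\sigma^k_qh)=F(u^k_q)-\kappa\sigma^k_q(h-1)\ge u^k_q-\kappa\sigma^k_qh$$

Since $F$ is a monotone contraction with fixed point $v^k_q$, iterating gives Eq. 10. □

### A.3 Stability

**Lemma 3** *Some $k\in\{2,\dots,K-2\}$ satisfies Eq. 6. For any such $k$, we have $\sigma^r_p\le2\rho^k_p$ for all $p$ and all $k\le r\le K$.*

PROOF: Fix $p$. The sets $M^r$ shrink as $r$ grows, so $\rho^r_p$ is nonincreasing. It lies in $[\epsilon,nH+1]$. Therefore the first inequality in Eq. 6 fails at most $\Lambda/\log_2(1+\kappa)\le\Lambda/\kappa$ times.

For $1\le r<K$, the set $M^r$ contains both $\langle r\rangle$ and $\langle r+1,L_{r+1},p\rangle$. By Eq. 9 and $\delta H\le\epsilon$,

$$v^r_p(x)-u^{r+1}_p(x)\le\Gamma^r_p+\delta H\le\rho^r_p$$

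Since also $\epsilon\le\rho_p^r$, the updates in Fig. 1 give

$$\sigma^{r+1}_p\le\max(\sigma^r_p/2,\ \rho^r_p) \tag{11}$$

So $\Psi^r=\max(\sigma^r_p,\rho^r_p)$ is nonincreasing, and it too lies in $[\epsilon,nH+1]$. If the second inequality in Eq. 6 fails at $k$, then Eq. 11 gives $\Psi^{k+1}\le\Psi^k/2$. This happens at most $\Lambda$ times.

Over all players, at most $2P\Lambda/\kappa$ indices fail, and there are $K-3>2P\Lambda/\kappa$ candidates. The last claim follows from Eq. 11 by induction on $r$. □

From now on, fix the chosen $k$ and drop it from $\Gamma$, $\rho$, $\overline W$ and $\underline W$.

### A.4 Individual rationality

A *single deviation* by $q$ replaces her current recommendation $\alpha$ by some $\alpha'\ne\alpha$, after which everyone obeys. All gains below are conditional on $\alpha$.

**Lemma 4** *In any mode of $M^k$ and at any state, a single deviation raises $q$'s expected discounted reward from the current episode by at most $4\gamma\kappa H\rho_q$.*

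PROOF: The mode recommends a distribution which satisfies Eq. 5 for some table $w$. Let $W'$ be the value table of its successor. We claim that

$$W'_q\ge w_q-2\kappa H\rho_q\qquad\text{and}\qquad\underline W_q\le w_q+2\kappa H\rho_q \tag{12}$$

There are three cases. In each we use $\delta\le\kappa\rho_q$.

*A punishment mode of round $r>k$, with $m\ge1$.* Here $w=w^{r,m-1}$, and Eq. 9 gives $W'\ge w$. Since $\langle r,m-1,q\rangle\in M^k$, it also gives $\underline W_q\le w_q+\delta H$.

*A mode acting as anchor $r>k$.* Here $w=u^r$ and $W'=v^r$. The first inequality follows from Eq. 10 and Lemma 3. The second follows from Eq. 9, since $\langle r,L_r,q\rangle\in M^k$.

*A mode acting as anchor $k$.* The first inequality follows in the same way. The mode $\langle k,L_k,q\rangle$ belongs to $M^{k-1}$, so $\underline W^{k-1}_q\le u^k_q+\delta H$. Passing from $M^{k-1}$ to $M^k$ can only raise minima and lower maxima. Hence, by Eq. 6,

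$$\underline W^k_q(x)-\underline W^{k-1}_q(x)\le\Gamma^{k-1}_q-\Gamma^k_q\le\kappa\rho_q$$

for every $x$. This proves the second inequality.

Obedience continues with the values $W'_q$, and deviation continues with $\underline W_q$. By Eqs. 4 and 12, replacing both by $w_q$ lowers the gain by at most $4\gamma\kappa H\rho_q$. After that replacement the gain is at most zero, by Eq. 5. □

**Lemma 5** *A single deviation lowers $q$'s expected discounted reward from later episodes by exactly $8\gamma\kappa H\,\Gamma_q$.*

PROOF: Let $U(i,\beta)$ be $q$'s total value, under obedience, when an episode is about to start at state $i$ after the redemption of a ticket with name $\beta$. Let $\bar U(\beta)$ be its average over $i\in S$.

Suppose the current state is $x=(s,j)$, the held ticket has name $\beta$, and a ticket issued at this step would have name $\beta'$. If everyone obeys afterwards, all later tickets are blank. By Lemma 1, later episodes are worth

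$$\gamma\left[c(x)\,U(j,\beta)+\frac1H\,\bar U(\beta')+\frac{h(x)-1}{H}\,\bar U(\text{blank})\right] \tag{13}$$

The three terms come from the held ticket, a ticket issued now, and tickets issued at later steps. The first term is zero if no ticket is held.

Eq. 13 does not depend on the mode, and it depends on the joint action only through $\beta'$. So a deviation costs $q$ exactly $\gamma[\bar U(\text{blank})-\bar U(q)]/H$.

To evaluate this difference, apply Eq. 13 at the first step of a new episode, with $\beta$ and $\beta'$ blank. It shows that the choice of starting mode affects $q$'s value only through $W^\mu_q$. The redeemed name changes that choice only if player $q$ is drawn in step 1(b). Averaging over $i$ and the draw in step 1(a) makes the starting state uniform on $X$. Therefore

$$\bar U(\text{blank})-\bar U(q)=\frac1{Pn}\sum_x\left[\overline W_q(x)-\underline W_q(x)\right]=\frac{\Gamma_q}{Pn}$$

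Finally, $1/(HPn)=8\kappa H$. □

Lemmas 4 and 5 together give Eq. 7.

### A.5 Termination

**Lemma 6** *The algorithm performs at most $K(1+9Pn/\kappa)$ backups.*

PROOF: Charge each backup, other than the last of its round, to a pair $(p,x)$ that fails the stopping test. That backup lowers $w_p(x)$ by more than $\kappa\sigma_p$.

Fix a round $r$, a pair $(p,x)$ and an integer $z$. At each backup, the total fall $v^{r-1}_p(x)-w_p(x)$ lies in $[0,\sigma_p]$. So while $\sigma_p\in[2^z,2^{z+1})$, at most $2/\kappa+1\le3/\kappa$ backups are charged to $(p,x)$.

During round $r$, the scale $\sigma_p$ rises from at least $\sigma^{r-1}_p/2$ to $\sigma^r_p$, where $\sigma^0_p=H$. It therefore meets at most $3+\log_2(\sigma^r_p/\sigma^{r-1}_p)$ of these intervals. Summed over rounds this is at most $3K$, since $\sigma^K_p\le H$. So each of the $Pn$ pairs is charged at most $9K/\kappa$ times. There are $K$ uncharged backups. □

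### A.6 The main theorems

PROOF OF THEOREM 1: Suppose every single deviation by $q$ gains at most $g\ge0$. Let $\Delta<\infty$ be the supremum of her gain from an arbitrary strategy, over all memory values and states. Conditional on a recommendation, any strategy gains at most $g+\gamma\Delta$. Hence $\Delta\le g/(1-\gamma)$, and the conditional gain has the same bound. By Eq. 7 and $4\kappa H<1$, we may take $g=\epsilon$. This gives accuracy $2^{-b}$.

By Lemma 6 the number of backups is $O(P^2n\Lambda/\kappa^2)=O(P^4n^3H^4\Lambda)$. Substituting $n=|S|(|S|+1)$ and $H\le4D^2$ gives the stated bound.

It remains to check the lengths of the numbers. The episode game is built from solutions of polynomial-size linear programs. Every table passed to Backup has entries that are multiples of $\delta$ in $[0,H]$. So lengths do not accumulate across backups, and each basic solution $\omega$ has polynomial length. There are polynomially many modes, and the tables $v^r$ and $W^\mu$ solve nonsingular linear systems of polynomial size. Each scale $\sigma_p$ is $H$, $\epsilon$ or a difference of table entries, halved at most $\Lambda$ times. The whole computation therefore takes polynomial time. □

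PROOF OF THEOREM 2: In a turn-based game every mode recommends a single joint action at each state. Consider any deterministic stationary policy of the episode game, with value table $v$. By Cramer's rule, all the numbers $v_q(x)$ and $Q^v_q(x,a)$ have a common denominator of at most $2^B$. Here $B$ is a computable bound, polynomial in the input size and $\log D$, which depends on neither the policy nor $b$. Run the algorithm with $b=B+2$, so that $2\epsilon<2^{-B}$.

Fix a player $q$. If $\Gamma_q\ge\epsilon$, Eq. 7 shows that no single deviation helps her.

Otherwise let $v=v^k$. For every $\mu\in M^k$, the table $W^\mu_q$ is within $\epsilon$ of $v_q$. If $\mu$ recommends $a$ at $x$, comparing both $\mu$ and its successor with $v$ gives

$$|Q^v_q(x,a)-v_q(x)|\le2\epsilon<2^{-B}$$

So $Q^v_q(x,a)=v_q(x)$. Assigning the table $v_q$ to every mode thus solves the linear system that defines $q$'s values on $M^k$. That solution is unique, so $W^\mu_q=v_q$ for all $\mu\in M^k$, and $\Gamma_q=0$.

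By Lemma 5, a single deviation to the joint action $a'$ now gains exactly $Q^v_q(x,a')-v_q(x)$. This number has denominator at most $2^B$, and by Eq. 7 it is less than $2^{-B}$. So it is at most zero.

No single deviation helps any player, and the first paragraph of the previous proof, with $g=0$, shows that the equilibrium is exact. The time bound follows from Theorem 1. □
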